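# Welfare Theorems for Large Populations of No-Regret Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

When many learning agents share one public policy, each has little influence on it, so low individual regret says little about individual preferences. We study a principal who runs an unknown Markov decision process for $T$ episodes on behalf of $n$ agents. She never observes a reward and knows only that each agent has external regret at most $R\ge\sqrt T$. We construct a budget-balanced mechanism with one-bit messages whose per-capita welfare regret is $\tilde O(R)$, with no dependence on $n$. If the mechanism must also compensate the agents who lose relative to a status quo, the optimal rate becomes $\tilde\Theta(\min\{\sqrt n\,R,T\})$. Both rates are optimal up to logarithms and factors polynomial in the size of the MDP. Mechanisms that aggregate messages additively, such as random dictatorship and linear averaging, suffer welfare regret $\Omega(\min\{\sqrt n\,R,\sqrt{RT}\})$.

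## 1 Introduction

Households and firms increasingly deal with platforms, insurers and regulators through learning algorithms. Many decisions of these institutions are public: one emission schedule or one rule for operating a shared network affects everybody at once. Its value is spread over the private rewards of the participants, who may still be learning those rewards themselves. The institution can only recover this information from their behavior.

Helou (2026) approaches the subject through two models. In the first, transfers steer a single no-regret agent toward optimal welfare in a Markov decision process (MDP). In the second, a principal takes a public decision by averaging the reports of a continuum of agents, and truthful reporting is an equilibrium because no single report matters. Combining the two exposes a difficulty. If an agent's report does not matter, every way of reporting has zero regret. The behavioral assumption of the first model becomes empty in the large economy of the second.

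This paper asks how much welfare a large society must lose for this reason. A rough calculation suggests that the loss is substantial. Among $k$ independent voters, the average influence on a binary decision is at most of order $1/\sqrt k$. An agent with that influence and regret $R$ can misrepresent his value by $\sqrt k\,R/T$ for all $T$ episodes. Consulting everybody therefore suggests per-capita welfare regret $\sqrt n\,R$. Consulting a sample adds an error $1/\sqrt k$, and the best sample size gives $\sqrt{RT}$, which is $T^{3/4}$ for standard learners.

We show that this loss can be avoided. The principal polls a sequence of nested random juries, each half the size of the previous one. Large juries are representative but imprecise, and each smaller jury corrects the bias of its predecessor. The misrepresentation $\sqrt k\,R/T$ is then multiplied by the sampling error $1/\sqrt k$, so every jury contributes an error of order $R/T$. For this to work, all jurors need influence $1/\sqrt k$ simultaneously, even when their votes are correlated. An adaptive tax on voting with the majority provides it.

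The mechanism finds the efficient policy without learning who gains and who loses. Compensation requires that information, and obtaining it costs a factor $\sqrt n$.

Our contributions are (i) a mechanism under which a population of any size has nearly the same regret per capita as each of its members, (ii) the optimal rate for efficiency with compensation, and (iii) lower bounds that hold for arbitrary finite message sets and arbitrarily large transfers, including a separation between additive and non-additive aggregation.

## 2 Related Work

One strand of work uses transfers to influence learners. Scheid et al. (2024) prove an online Coase theorem for two bandit players. When the paid player has regret exponent $\kappa$ on every batch, they obtain welfare regret $\tilde O(T^{(1+\kappa)/2})$, and also control the payer's own regret. Helou (2026) considers the analogous problem in ergodic MDPs. In both papers the principal observes all of welfare except the reward of one agent, so no aggregation is needed.

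A second strand steers several learners toward an objective known to the principal. Zhang et al. (2025) learn a normal-form game by paying no-regret agents, and steer at cumulative rate $T^{3/4}$ times a polynomial in the number of action profiles. Their estimates leave undetermined the part of each utility that depends only on the other players' actions, so they do not identify welfare. Yorulmaz and Başar (2026) treat extensive-form games. Widmer et al. (2025) treat mean-field games with observed reward samples and an adaptive-regret assumption. We borrow an idea from Zhang et al.: the principal runs gradient descent against the agent, which keeps him from accumulating negative regret.

A third strand designs mechanisms for private rewards. Kandasamy et al. (2023) and Qiu et al. (2022) learn VCG mechanisms, the latter in an MDP run by the designer, as here. Their welfare guarantees assume truthful reports, which they justify by approximate incentive compatibility. Low regret does not imply such reports. Banerjee et al. (2025) implement social choice functions in correlated equilibrium on finite type spaces, using the dictator lotteries of Abreu and Matsushima (1992). Camara et al. (2025) ask which population statistics can be identified when agents find it costly to learn their own values. We know of no earlier bound that matches the individual regret uniformly in $n$ when rewards are unobserved.

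Finally, we draw on several classical ideas. Rob (1989) and Mailath and Postlewaite (1990) show that voluntary bargaining fails in large Bayesian populations. Al-Najjar and Smorodinsky (2000) establish the square-root bound on influence that underlies our lower bounds. Sampling for public decisions appears in Green and Laffont (1979), smoothed vote totals in quadratic voting (Lalley and Weyl, 2018), and rewards for being in the minority in Challet and Zhang (1997). Our nested juries are an instance of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and our policy search uses the $\ell_1$ confidence sets of Dani et al. (2008).

## 3 Incentive Design in MDPs with Many Learning Agents

### 3.1 Setting

The environment is an episodic MDP with $S$ states, $K\ge2$ actions, horizon $H$, a fixed initial state and transition kernel $P$. Write $d=SK$. There are $n\ge2$ agents, and agent $i$ has mean reward $r_i\in[0,1]^d$. The principal selects a binding policy in each of $T$ episodes. She observes trajectories and messages, but knows neither $P$ nor the $r_i$, and never observes a reward.

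**Policies and Social Welfare.** A policy $\pi$ is a lottery, drawn at the start of the episode, over deterministic time-dependent Markov policies. Let $\phi\in\mathbb R^d$ list the fraction of the episode spent in each state–action pair, and let $\mu(\pi)=\mathbb E_\pi[\phi]$. With $\theta=\frac1n\sum_i r_i$, define
$$V_i(\pi)=\langle\mu(\pi),r_i\rangle,\qquad W(\pi)=\langle\mu(\pi),\theta\rangle,\qquad W^\star=\max_\pi W(\pi).$$
Thus welfare is measured per capita and lies in $[0,1]$.

**Mechanisms.** A mechanism has a finite message set $\mathcal M$. In episode $t$, the principal announces a decision rule $m\mapsto\pi_t(m)$ and a transfer rule $m\mapsto\tau_t(m)\in\mathbb R^n$, both defined on $\mathcal M^n$. They may depend on her past observations and her own coins. The agents then send a profile $m_t$, and the rules are applied. Agent $i$'s utility from a profile $m$ is
$$u_{i,t}(m)=V_i(\pi_t(m))+\tau_{i,t}(m).$$
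The mechanism is *budget balanced* if $\sum_i\tau_{i,t}(m)=0$ for all $t$ and $m$.

### 3.2 Players' Behaviors

**Agent Learning and Rationality.** The profile $m_t$ is drawn from a distribution $\sigma_t$ on $\mathcal M^n$. It may depend on the whole past, the announced rules, all the rewards and the agents' coins. In particular, agents may communicate and correlate their messages. They cannot foresee future randomness.

**Definition 1 (Rational Population).** The population is *$R$-rational* if, almost surely, for every agent $i$, message $m'\in\mathcal M$ and time $t\le T$,
$$\sum_{s\le t}\mathbb E_{m\sim\sigma_s}\big[u_{i,s}(m',m_{-i})-u_{i,s}(m)\big]\le R .$$

This is external regret counted from the first episode. Nothing is assumed about other time intervals. If the condition holds only with probability $1-\delta'$, our upper bounds hold with $\delta'$ added to the failure probability. Our mechanisms have two messages and bounded payoffs, so agents who run Exp3.P (Auer et al., 2002) on their own noisy payoffs achieve $R=O(\sqrt T\log(nT/\delta'))$.

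**Principal's Objective and Welfare Regret.** The principal knows $R$ and seeks to minimize
$$R_{\rm sw}(T)=TW^\star-\sum_{t=1}^T W(\pi_t(m_t)).$$

### 3.3 Principal's Three-Level Algorithm

Fix $\delta\in(0,1)$ and set
$$\iota=\lceil 8\ln(2dHT/\delta)\rceil,\qquad \rho=R+6\iota\sqrt{dT},\qquad \Gamma=400\iota^2\rho,\qquad \beta=2d\sqrt\iota .$$
The message set is $\{-1,+1\}$. The agents are split once into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

**Level 1: Polls.** A poll takes two policies $\pi^+,\pi^-$, a length $N$, and a jury $J$ of $k\le T$ agents from one group. It estimates each juror's value
$$v_i=\tfrac12\big(V_i(\pi^+)-V_i(\pi^-)\big)\in[-\tfrac12,\tfrac12].$$
Put $w=1/(4\sqrt k)$. In each of the $N$ episodes, the principal computes
$$Z=w\sum_{i\in J}m_i,\qquad y=\max\{-1,\min\{1,Z\}\},$$
and plays $\pi^\pm$ with probability $(1\pm y)/2$. For each juror, write
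$$y=c_i+m_iI_i,$$
where $c_i$ and $I_i$ depend only on $m_{-i}$. The number $I_i\in[0,w]$ is his influence, and $|c_i|+I_i\le1$. Juror $i$ pays
$$m_i\,(p_iI_i+\alpha_ic_i),\tag{1}$$
and the total is shared equally by the other group. Up to a term that he cannot affect, (1) equals $p_iy+\alpha_im_iy$. So $p_i$ is a personalized price for the decision, and $\alpha_i$ is a tax on voting with the majority.

Both start the poll at $0$. After each episode,
$$(p_i,\alpha_i)\leftarrow\operatorname{proj}_{[-1,1]\times[0,1]}\Big((p_i,\alpha_i)+\frac{m_i}{\sqrt N}\,(I_i,c_i)\Big).$$
The poll returns
$$\hat v_i=\frac{\sum_t(p_{i,t}I_{i,t}+\alpha_{i,t}c_{i,t})}{\sum_tI_{i,t}},$$
clipped to $[-\frac12,\frac12]$, with $\hat v_i=0$ if the denominator vanishes.

**Lemma 1 (Simultaneous Elicitation).** *Suppose the principal runs at most $4d\iota^2$ polls, completes each of them, and ignores messages outside polls. If the population is $R$-rational, then with probability at least $1-2T^2e^{-\iota}$, every poll satisfies*
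$$\max_{i\in J}|\hat v_i-v_i|\le\frac{16\sqrt k\,\rho}{N},\tag{2}$$
*and every agent's net transfer over each poll is at most $4\rho$ in absolute value.*

**Level 2: Comparisons.** A comparison takes $\pi^+,\pi^-$ and a budget of $N$ episodes. If $N<2\iota$, it returns $\hat\Delta=0$. Otherwise it runs $\iota$ polls of length $\lfloor N/2\iota\rfloor$ in each group $\mathcal G$.

The first jury $J_1$ is a uniformly random subset of $J_0=\mathcal G$ of size $\min\{|\mathcal G|,T\}$. *After* poll $\ell$ has returned its estimates $\hat v^\ell$, the jury $J_{\ell+1}$ is drawn uniformly among the subsets of $J_\ell$ of size $\lceil|J_\ell|/2\rceil$. With $\hat v^0=0$, the comparison computes
$$\hat E_{\mathcal G}=\sum_{\ell=1}^{\iota}\frac1{|J_\ell|}\sum_{i\in J_\ell}\big(\hat v_i^\ell-\hat v_i^{\ell-1}\big)\qquad\text{and returns}\qquad\hat\Delta=2\sum_{\mathcal G}\frac{|\mathcal G|}{n}\hat E_{\mathcal G}.$$

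**Lemma 2 (Nested Juries).** *For each comparison, outside an event of conditional probability at most $4e^{-\iota}$ given the past, the following holds. If all its polls satisfy (2), then*
$$\big|\hat\Delta-\big(W(\pi^+)-W(\pi^-)\big)\big|\le 384\,\iota^2\rho/N .$$

**Level 3: Policy Search.** The principal keeps a matrix $\Lambda$, initially the $d\times d$ identity, and a vector $b$, initially $0$. Write $\|x\|_M=\sqrt{x^\top Mx}$. She repeats the following round until time runs out.

1. Put $\hat\theta=\Lambda^{-1}b$. Let $\theta^1,\dots,\theta^{2d}$ be the vectors obtained by adding $\pm\beta$ times a column of $\Lambda^{-1/2}$ to $\hat\theta$.
2. For each $j$, start a fresh copy of UCBVI (Azar et al., 2017) with the known reward $\theta^j$, affinely rescaled onto $[0,1]$ (or replaced by $0$ if constant). Run the copies in sweeps of one episode each, without transfers. Let $X_j$ be the sum of the vectors $\phi$ observed by copy $j$. Stop after the first sweep, say the $N$th, at which some pair satisfies $\|X_j-X_l\|_{\Lambda^{-1}}\ge\Gamma$.
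3. Let $\bar\pi_j$ be the uniform mixture of the $N$ policies played by copy $j$. If fewer than $N$ episodes remain, play $\bar\pi_j$ to the end. Otherwise compare $\bar\pi_j$ with $\bar\pi_l$ using budget $N$, put $z=(X_j-X_l)/\Gamma$, and update
$$\Lambda\leftarrow\Lambda+zz^\top,\qquad b\leftarrow b+(N\hat\Delta/\Gamma)\,z .$$

### 3.4 Main Result

The proofs of Lemmas 1 and 2 and of the following theorem are in the Appendix.

**Theorem 1 (Social Efficiency at Every Population Size).** *The mechanism above is budget balanced and has transfers in $[-2,2]$. For every MDP, every $n\ge2$ and every $R$-rational population, with probability at least $1-\delta$,*
$$R_{\rm sw}(T)\le B:=C\,d^3\iota^5\big(R+\sqrt{dHT}+dHS\big),$$
*where $C$ is an absolute constant. On the same event, every agent's net transfer over the $T$ episodes is at most $B$ in absolute value.*

The population size does not appear in $B$, and no ergodicity is assumed. If $R=O(T^\kappa)$ with $\kappa\ge1/2$, welfare regret has the same exponent $\kappa$.

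## 4 Compensation and Influence in Large Economies

### 4.1 Compensating the Losers

An efficient policy can harm many agents. Suppose they hold rights to a known status quo policy $\pi_0$, and define agent $i$'s *uncompensated loss* as
$$L_i=\Big(TV_i(\pi_0)-\sum_{t=1}^Tu_{i,t}(m_t)\Big)_+ .$$

**Theorem 2 (Efficiency with Compensation).** *Let $B'=3B+2048\sqrt n\,\rho$. There is a budget-balanced mechanism with one-bit messages and transfers in $[-16,16]$ such that, for every $R$-rational population, with probability at least $1-\delta$,*
$$R_{\rm sw}(T)\le B'\qquad\text{and}\qquad\max_iL_i\le B'.$$
*If $W^\star-W(\pi_0)>B'/T$, then on the same event $L_i=0$ for every agent.*

*Proof.* If $T<16$ or $n>T$, then $B'\ge T$ and it suffices to play $\pi_0$ throughout. Otherwise use three phases.

In Phase 1, run the mechanism of Theorem 1 for $\lfloor T/2\rfloor$ episodes, with unchanged parameters. Let $\bar\pi$ be the uniform mixture of the policies $\pi_t(m_t)$ it played. The proof of Theorem 1 applies to this shorter run and gives $W^\star-W(\bar\pi)\le3B/T$.

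In Phase 2, for $N=1,2,4,\dots$ with $N\le T/16$, poll each entire group on $(\bar\pi,\pi_0)$ for $N$ episodes. Let $\bar v$ and $\tilde v$ be the population averages of $v_i$ and $\hat v_i$. Stop as soon as
$$\tilde v\ge\varepsilon_N:=16\sqrt n\,\rho/N .$$
From now on, $N$ and $\hat v$ refer to the last stage run. The phase lasts at most $4N\le T/4$ episodes. It adds at most $2\iota$ polls to the at most $2d\iota^2$ of Phase 1. The event of Lemma 1 therefore covers these polls too, and $|\hat v_i-v_i|\le\varepsilon_N$.

In Phase 3, play $\bar\pi$. Let $A\le T$ be the number of episodes in Phases 1 and 3 plus the total probability given to $\bar\pi$ in Phase 2. Then
$$\sum_tV_i(\pi_t(m_t))-TV_i(\pi_0)=2Av_i .$$
During Phase 3, pay equal installments that bring agent $i$'s overall net transfer to $2A(\tilde v-\hat v_i)$. The installments sum to zero across agents, and each is at most $(2T+2T)/(T/4)=16$ in absolute value.

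Agent $i$'s gain over the status quo is
$$2A(v_i-\hat v_i+\tilde v)\ge2A(\tilde v-\varepsilon_N).$$
If the stopping test succeeded, this is nonnegative. If it never succeeded, then $N>T/32$, so $4T\varepsilon_N\le2048\sqrt n\,\rho$. Since $\tilde v\ge\bar v-\varepsilon_N$ and $2\bar v\ge-3B/T$, the gain is at least $-B'$. In this case we also have $\bar v<2\varepsilon_N$, hence $W^\star-W(\pi_0)\le3B/T+4\varepsilon_N\le B'/T$. This proves both claims about $L_i$.

Finally, $R_{\rm sw}(T)=T(W^\star-W(\bar\pi))+2(T-A)\bar v$, and $0\le T-A\le4N$. If $N=1$, the last term is at most $4$. Otherwise the test failed at stage $N/2$, so $\bar v<2\varepsilon_{N/2}$ and the last term is at most $512\sqrt n\,\rho$. ∎

### 4.2 A Limit on Influence

The lower bounds hold in every MDP, even one known to the principal. Fix an action $a_1$ and let
$$r_i(s,a)=\tfrac12+v_i\mathbf 1\{a=a_1\},\qquad v_i\in[-\tfrac12,\tfrac12].$$
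Let $x_t(m)\in[0,1]$ be the expected fraction of steps at which $\pi_t(m)$ uses $a_1$. Put $A=\sum_tx_t(m_t)$ and $\bar v=\frac1n\sum_iv_i$. Then $V_i(\pi_t(m))=\frac12+v_ix_t(m)$ and
$$R_{\rm sw}(T)=\max\{(T-A)\bar v,\,-A\bar v\}.\tag{3}$$

Call a mechanism *additive* if in every episode $\mu(\pi_t(m))=\sum_if_{i,t}(m_i)$ for some functions $f_{i,t}$. These may be chosen adaptively, and transfers are unrestricted. The class contains random dictatorship, questioning one agent at a time, and linear averaging of reports.

**Lemma 3 (Hidden Values).** *Let $R\ge1$, and let all values lie in $\{v^-,v^+\}$, with $\gamma=v^+-v^-\in(0,1]$. Against any mechanism, there is an $R$-rational behavior under which the history depends on the values only through those of certain* exposed *agents, who are selected successively on the basis of the history. At most $(\gamma T/R)^2$ agents are exposed, and at most $\gamma T/R$ if the mechanism is additive.*

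*Proof.* Initially all agents are hidden. When an agent is exposed, his value is added to the history.

Given the rules announced in episode $t$, consider the following finite Bayesian game. Exposed agents have their true values. Each hidden agent has an independent fictitious value, uniform on $\{v^-,v^+\}$. Take a Bayes–Nash equilibrium, using a fixed measurable selection. Exposed agents follow their equilibrium strategies. Each hidden agent draws a fresh fictitious value and follows the strategy of that type. This behavior does not use the true hidden values.

For a hidden agent $i$, let $D_{i,t}$ be the expectation of $x_t$ when he acts as type $v^+$, minus its expectation when he acts as type $v^-$. Set $D_{i,t}=0$ for exposed agents. Expose $i$ after the first episode at which $\sum_{s\le t}D_{i,s}\ge R/\gamma$.

Each type's loss from imitating the other type is nonnegative. When the two losses are added, the transfers cancel and the sum is $\gamma D_{i,t}$. So $D_{i,t}\in[0,1]$, and a hidden agent falls short of his best reply by at most $\gamma D_{i,t}/2$. An exposed agent plays a best reply. Every agent's regret is thus at most $\frac\gamma2(R/\gamma+1)\le R$ at all times.

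Encode the fictitious values by independent signs $\xi_i$, and let $F(\xi)\in[0,1]$ be the conditional expectation of $x_t$. Then $D_{i,t}=2\mathbb E[F\xi_i]$, and Bessel's inequality gives
$$\sum_iD_{i,t}^2\le4\operatorname{Var}F\le1 .$$
The vector $\sum_tD_{\cdot,t}$ therefore has Euclidean norm at most $T$, and at most $(\gamma T/R)^2$ of its coordinates reach $R/\gamma$.

If the mechanism is additive, $x_t$ is a sum of functions of single messages. Their oscillations sum to at most $1$, because $x_t\in[0,1]$. Hence $\sum_iD_{i,t}\le1$, which gives the second bound. ∎

In particular, if the true values are drawn independently, the hidden values keep their prior law conditional on the final history.

### 4.3 Lower Bounds

**Theorem 3 (Limits of Mechanisms for Learners).** *Let $1\le R\le T$, and fix any MDP and any mechanism. For each applicable statement below, there are rewards and an $R$-rational population for which it holds.*

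*(a) $\mathbb E\,R_{\rm sw}(T)\ge R/4$.*

*(b) If the mechanism runs no overall deficit, that is, $\sum_{t,i}\tau_{i,t}(m_t)\le0$ almost surely, then*
$$\mathbb E\Big[R_{\rm sw}(T)+\frac1n\sum_iL_i\Big]\ge\frac1{48}\min\{\sqrt n\,R,\,T\}.$$

*(c) If the mechanism is additive, then*
$$\mathbb E\,R_{\rm sw}(T)\ge\frac1{600}\min\{\sqrt n\,R,\,\sqrt{RT}\}.$$

*Proof.* (a) Let all values equal $R/2T$, or let all equal $-R/2T$. In both cases, let the agents play in each episode the same Nash equilibrium of the game in which all values are zero. This is $R$-rational, and $A$ has the same law in both cases. By (3), the two expected regrets sum to $R/2$.

(b) Let $\gamma=\min\{1/2,\sqrt nR/(3T)\}$, and draw the values independently and uniformly from $\{-\gamma/4,3\gamma/4\}$. Under Lemma 3, at most $n/9$ agents are exposed. Condition on the final history $\mathcal H$, which determines $A$ and each agent's total transfer $\Theta_i$. By (3),
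$$\mathbb E[R_{\rm sw}(T)\mid\mathcal H]\ge(T-A)\Big(\frac89\cdot\frac\gamma4-\frac19\cdot\frac\gamma4\Big)\ge\frac{\gamma(T-A)}{16}.$$

Next, $L_i=(-Av_i-\Theta_i)_+$. A hidden agent has the low value with conditional probability $1/2$, so $\mathbb E[L_i\mid\mathcal H]\ge\frac12(\gamma A/4-\Theta_i)$. For an exposed agent, $L_i\ge L_i/2\ge\frac12(-3\gamma A/4-\Theta_i)$. Since $\sum_i\Theta_i\le0$,
$$\frac1n\sum_i\mathbb E[L_i\mid\mathcal H]\ge\frac{\gamma A}2\Big(\frac14-\frac19\Big)\ge\frac{\gamma A}{16}.$$
The two bounds add to $\gamma T/16$, and some value profile is at least as bad as the average.

(c) For $n<42$, the claim follows from (a). Otherwise put
$$q=\min\{\lfloor n/42\rfloor,\lfloor T/R\rfloor\},\qquad\gamma=qR/T,\qquad\varepsilon=1/(8\sqrt q).$$
Under the prior $\mathbb P_\pm$, the values are independent, equal to $\gamma/2$ with probability $\frac12\pm\varepsilon$ and to $-\gamma/2$ otherwise. Lemma 3 exposes at most $q$ agents. Expose more at the end, if necessary, so that there are exactly $q$.

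The exposed values, in order of exposure, are independent draws from the prior. The history is the same randomized function of them under both priors. The Kullback–Leibler divergence between the two laws of the history is therefore at most $4q\varepsilon^2/(\frac14-\varepsilon^2)\le4/15$. By Pinsker's inequality, their total variation distance is below $1/2$, so
$$\mathbb E_+[T-A]+\mathbb E_-[A]\ge T/2 .$$

Let $\Sigma$ be the sum of the exposed values. Then
$$\mathbb E_\pm[\bar v\mid\mathcal H]=\pm\gamma\varepsilon(1-q/n)+\Sigma/n,\qquad\mathbb E_\pm|\Sigma|\le\gamma\varepsilon q+\gamma\sqrt q/2=5\gamma\varepsilon q .$$
By (3) and $q/n\le1/42$,
$$\mathbb E_+R_{\rm sw}(T)+\mathbb E_-R_{\rm sw}(T)\ge\gamma\varepsilon T\Big(\frac{1-q/n}2-\frac{10q}n\Big)\ge\frac{\gamma\varepsilon T}4=\frac{\sqrt q\,R}{32}.$$
Some profile thus has expected regret at least $\sqrt q\,R/64$. Finally, $q\ge\frac1{84}\min\{n,T/R\}$. ∎

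Taking $\delta=1/(2T)$ turns Theorems 1 and 2 into bounds in expectation, and always playing $\pi_0$ gives $R_{\rm sw}(T)\le T$ with no losses. So for an MDP of fixed size and $\sqrt T\le R\le T$, the optimal rates are $\tilde\Theta(R)$ without compensation and $\tilde\Theta(\min\{\sqrt nR,T\})$ with it.

## 5 Illustration

Consider an MDP with a pollution stock, as in the experiment of Helou (2026). Suppose its costs and benefits fall privately on $n$ residents, each represented by a learner with $R=\sqrt T$. For an MDP of fixed size, our theorems give the following worst-case numbers of episodes for reaching a small average per-capita loss $\varepsilon$.

| Goal | Episodes |
|---|---|
| Efficiency | $\tilde\Theta(1/\varepsilon^2)$ |
| Efficiency with an additive rule | $\Omega(\min\{n/\varepsilon^2,\,1/\varepsilon^4\})$ |
| Efficiency and compensation | $\tilde\Theta(n/\varepsilon^2)$ |

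The time a regulator needs to find a good abatement policy does not grow with the population. The time needed to also compensate those who lose from it grows linearly.

## 6 Conclusion

Small individual influence does not prevent a population of no-regret learners from reaching efficiency at nearly its members' own learning rate. A tax on voting with the majority gives every juror the largest possible order of influence, and nested sampling removes the dependence on population size. Additive aggregation cannot achieve this, and compensation necessarily costs a factor $\sqrt n$.

The results assume a binding policy and a known bound $R$. They cover no-regret learners, including correlated ones, but not agents who accept large regret in order to manipulate future rules. We have not determined the optimal dependence on the size of the MDP, or whether the logarithmic factors are needed.

## Appendix

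### A.1 Proof of Lemma 1

**Step 1: Realized Regret.** When $i$ is a juror, his utility is a function of $m_{-i}$ plus $m_ig_i$, where
$$g_i=(v_i-p_i)I_i-\alpha_ic_i .$$
This quantity does not depend on $m_i$, and $|g_i|\le3/2$. When $i$ is not a juror, his message does not affect his utility, and we set $g_i=0$. Along the realized profiles, define
$$G_i(t)=\sum_{s\le t}g_{i,s},\qquad U_i(t)=\sum_{s\le t}m_{i,s}g_{i,s}.$$
His realized regret against the message $m'$ is $m'G_i(t)-U_i(t)$. It differs from the sum in Definition 1 by a martingale whose increments lie in predictable intervals of length $6$.

At most $T^2$ agents ever serve on a jury. List them in order of first service. The identity of the $j$th is known before his first vote, and his martingale is zero until then. For each $j$ and $m'$, the maximal Azuma–Hoeffding inequality shows that this martingale ever exceeds $2\iota\sqrt T$ with probability at most $e^{-2\iota^2/9}\le e^{-\iota}$, as $\iota\ge6$. Hence, with probability at least $1-2T^2e^{-\iota}$,
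$$|G_i(t)|-U_i(t)\le R_1:=R+2\iota\sqrt T\qquad\text{for all }i,t.\tag{4}$$
The rest of the proof is deterministic given (4).

**Step 2: Bounding Negative Regret.** Fix a poll and a juror, and drop the index $i$. Sums run over the episodes of the poll, and $\Delta U,\Delta G$ denote changes over the poll.

The update of $(p,\alpha)$ is projected gradient ascent with step $1/\sqrt N$ and gradients of norm at most $1$. The standard bound (Zinkevich, 2003) gives, for every $(p,\alpha)\in[-1,1]\times[0,1]$,
$$\sum_t\big[(p-p_t)m_tI_t+(\alpha-\alpha_t)m_tc_t\big]\le\frac{(p^2+\alpha^2+1)\sqrt N}{2}\le2\sqrt N .$$
Maximizing over $p=v\pm\frac12$ and $\alpha\in\{0,1\}$ yields
$$\Delta U+\frac12\Big|\sum_tm_tI_t\Big|+\Big(\sum_tm_tc_t\Big)_+\le2\sqrt N.\tag{5}$$

By Cauchy–Schwarz, the sum of $2\sqrt N$ over all polls is at most $4\iota\sqrt{dT}$. So at the start and end of every poll, (4) and (5) give
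$$-R_1\le U\le4\iota\sqrt{dT},\qquad|G|\le R_1+4\iota\sqrt{dT}\le\rho .$$
In particular, $|\Delta U|\le\rho$ and $|\Delta G|\le2\rho$. The same summation shows that the starting value of $U$ plus $2\sqrt N$ is at most $4\iota\sqrt{dT}$. Thus $2\sqrt N-\Delta U\le\rho$, and (5) gives
$$\Big|\sum_tm_tI_t\Big|\le2\rho,\qquad\sum_tm_tc_t\le\rho.\tag{6}$$

The juror's total payment equals $v\sum_tm_tI_t-\Delta U$, which is at most $2\rho$ in absolute value. Neither group is more than twice as large as the other, so each recipient's share is at most $4\rho$ in absolute value.

**Step 3: Every Juror Has Influence.** We may assume $\sqrt k\,\rho\le N/4$, since (2) is trivial otherwise. In every episode $m_ic_i=m_iy-I_i$, so
$$w\sum_{i\in J}m_ic_i=Zy-w\sum_{i\in J}I_i\ge Zy-\frac1{16}.$$
Summing over the poll and applying (6) to every juror,
$$\sum_tZ_ty_t\le\frac N{16}+\frac{\sqrt k\,\rho}4\le\frac N8 .$$
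The product $Zy$ is always nonnegative, and it is at least $1/4$ when $|Z|\ge1/2$. Hence $|Z|<1/2$ in at least $N/2$ episodes. In those episodes, changing one vote moves $Z$ by $2w\le1/2$, so no clipping occurs and $I_i=w$ for every juror. Therefore $\sum_tI_{i,t}\ge N/(8\sqrt k)$.

Before clipping, $v_i-\hat v_i=\Delta G_i/\sum_tI_{i,t}$, and clipping cannot increase the error. Since $|\Delta G_i|\le2\rho$, this proves (2). ∎

### A.2 Proof of Lemma 2

The claim is trivial if $N<2\iota$. Otherwise put
$$\varepsilon=\frac{16\rho}{\lfloor N/2\iota\rfloor}\le\frac{64\iota\rho}N .$$
Fix a group. Let $k_\ell=|J_\ell|$ and $e^\ell=\hat v^\ell-v$, and let $\operatorname{av}_\ell$ denote the average over $J_\ell$. Rearranging the definition of $\hat E_{\mathcal G}$ gives
$$\hat E_{\mathcal G}-\operatorname{av}_0v=\sum_{\ell=1}^\iota\big(\operatorname{av}_{\ell-1}e^{\ell-1}-\operatorname{av}_\ell e^{\ell-1}\big)+\operatorname{av}_\iota e^\iota.\tag{7}$$
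Bound (2) reads $|e_i^\ell|\le\varepsilon\sqrt{k_\ell}$ for $i\in J_\ell$. Since $T\le2^{\iota-1}$, we have $k_\iota=1$, so under (2) the last term of (7) is at most $\varepsilon$ in absolute value.

For $\ell\ge2$, multiply the $\ell$th summand by the indicator that poll $\ell-1$ satisfied (2). This changes nothing when all polls satisfy (2). Both the indicator and $e^{\ell-1}$ are determined before $J_\ell$ is drawn.

The centered mean of $k$ samples drawn without replacement from numbers in $[-c,c]$ is sub-Gaussian with variance proxy $c^2/k$ (Hoeffding, 1963, Section 6). Each modified summand is therefore conditionally sub-Gaussian with proxy $\varepsilon^2k_{\ell-1}/k_\ell\le2\varepsilon^2$. The first summand is zero if $J_1=J_0$. Otherwise it has proxy $1/(4T)\le\varepsilon^2$, because $\rho\ge\sqrt T$ and $N\le T$.

The modified sum thus has proxy $2\iota\varepsilon^2$, and its absolute value exceeds $2\iota\varepsilon$ with probability at most $2e^{-\iota}$. Outside these two events, one per group, and when all polls satisfy (2), the error of $\hat\Delta$ is at most $2(2\iota\varepsilon+\varepsilon)\le384\iota^2\rho/N$. ∎

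### A.3 Proof of Theorem 1

Budget balance holds by construction. Payments (1) lie in $[-1,1]$, so the shares lie in $[-2,2]$.

**Step 1: Counting Rounds.** Each update has $\|z\|_{\Lambda^{-1}}\ge1$, so it at least doubles $\det\Lambda$. Also $\|z\|_2\le2N/\Gamma\le N$, and the values of $N$ sum to at most $T$. All eigenvalues of $\Lambda$ therefore stay in $[1,1+T^2]$. There are at most $d\log_2(1+T^2)\le d\iota/2$ updates, hence at most $d\iota$ rounds and $2d\iota^2$ polls. These bounds hold surely, so Lemma 1 applies.

**Step 2: The Good Event.** We use Theorem 1 of Azar et al. (2017), which reads as follows in our normalization. In an unknown MDP with known rewards in $[0,1]$, UCBVI has regret at most
$$R_0=O\big(\iota\sqrt{dHT}+\iota^2dHS\big)$$
over $T$ episodes, with probability at least $1-e^{-\iota}$. Here regret is the sum of the suboptimality gaps of the policies played. These gaps are nonnegative, so the bound also holds for a copy stopped early.

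Let $Y_j$ be the sum of $\mu(\pi)$ over the policies played so far by copy $j$. Apply the maximal Azuma–Hoeffding inequality to the inner product of $X_j-Y_j$ with each of the $2^d$ sign vectors. With probability at least $1-e^{-\iota}$, at all times,
$$\|X_j-Y_j\|_1\le\sqrt{2T(d+\iota)}\le\rho .$$

Assume from now on that these two bounds hold for every copy in every round, along with the conclusions of Lemmas 1 and 2. There are at most $T$ rounds, so the total failure probability is at most $(2T^2+4T+4dT)e^{-\iota}\le\delta$.

**Step 3: The Candidates Surround the True Reward.** In a comparison, $N(W(\bar\pi_j)-W(\bar\pi_l))=\langle Y_j-Y_l,\theta\rangle$. Therefore
$$|N\hat\Delta-\langle X_j-X_l,\theta\rangle|\le384\iota^2\rho+2\rho\le\Gamma .$$
So the $h$th update adds $(\langle z_h,\theta\rangle+\eta_h)z_h$ to $b$, with $|\eta_h|\le1$.

Let $Q$ be the matrix whose rows are the past vectors $z_h$. Then $\Lambda=\mathrm{Id}+Q^\top Q$ and $\Lambda(\hat\theta-\theta)=Q^\top\eta-\theta$. Since $Q\Lambda^{-1}Q^\top\preceq\mathrm{Id}$,
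$$\|\hat\theta-\theta\|_\Lambda\le\|\eta\|_2+\|\theta\|_2\le2\sqrt{d\iota}.$$
Hence $\|\Lambda^{1/2}(\theta-\hat\theta)\|_1\le\beta$. This means that $\theta=\sum_l\lambda_l\theta^l$ for some probability vector $\lambda$.

Moreover, $\|\theta^j-\theta^l\|_\Lambda\le2\beta$, and $\|\theta^j\|_\infty\le1+\|\theta^j-\theta\|_\Lambda\le3\beta$. Undoing the rescaling, copy $j$ satisfies after $N$ sweeps
$$N\max_\pi\langle\mu(\pi),\theta^j\rangle-\langle Y_j,\theta^j\rangle\le6\beta R_0.\tag{8}$$

**Step 4: Welfare Regret.** Consider the last complete sweep $N$ of a round. One sweep changes $\|X_j-X_l\|_{\Lambda^{-1}}$ by at most $2$. By the stopping rule, every pair satisfies
$$\|Y_j-Y_l\|_{\Lambda^{-1}}\le\Gamma+2+2\rho\le2\Gamma .$$
Since $Y_l/N=\mu(\bar\pi_l)$, inequality (8) gives $\langle Y_l-Y_j,\theta^j\rangle\le6\beta R_0$. Applying (8) also to each copy $l$, we obtain for every $j$
$$
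\begin{aligned}
NW^\star-\langle Y_j,\theta\rangle
&\le\sum_l\lambda_l\langle Y_l-Y_j,\theta^l\rangle+6\beta R_0\\
&\le\sum_l\lambda_l\langle Y_l-Y_j,\theta^l-\theta^j\rangle+12\beta R_0\\
&\le4\beta\Gamma+12\beta R_0 .
\end{aligned}
$$
This bounds the welfare regret of each of the $2d$ copies. The last part of the round lasts at most $N$ episodes and plays only mixtures of $\bar\pi_j$ and $\bar\pi_l$, so it obeys the same bound. An unfinished final sweep costs at most $2d$. Summing over rounds,
$$R_{\rm sw}(T)\le d\iota(2d+1)(4\beta\Gamma+12\beta R_0)+2d\le B$$
for a suitable absolute constant $C$.

Finally, by Lemma 1, each agent's net transfer is at most $2d\iota^2\cdot4\rho\le B$ in absolute value. ∎
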